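# On the Approximability of Low-Rank EDLAE: At Fixed Rank and Small Dropout, a Constant Factor Takes Exactly Two Extra Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) proposed two closed-form substitutes for training the low-rank linear recommender EDLAE. This paper studies how close any efficient estimator can come to the optimal rank-$k$ training loss on binary data with $n$ items. The answer depends sharply on the number of latent dimensions the estimator may add. Fix $k$, and let the dropout probability $p$ be inverse polynomial in $n$. We prove that approximation within $n^{1-\varepsilon}$ is NP-hard at rank $k$, and that approximation within $c_k\log n$ is NP-hard at rank $k+1$. We also give a randomized algorithm, polynomial for fixed $k$ in this regime, with factors $O(n)$, $O(\log n)$ and $O(1)$ at ranks $k$, $k+1$ and $k+2$. The lower bounds are therefore essentially tight. Small dropout is necessary for them, since the algorithm also achieves $O(p^{-1/2})$ at rank $k$. The two closed forms can lose a factor of order $1/p$ as $p\to0$, at every rank below $n$.

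## 1 Introduction

Linear autoencoders are among the strongest baselines for recommendation, and much of their appeal is that a formula trains them. This holds for the full-rank models EASE (Steck, 2019) and EDLAE (Steck, 2020), which forbid an item from predicting itself. It also holds for low-rank regression without that restriction (Jin et al., 2021). Low-rank EDLAE combines the two requirements and is trained by ADMM.

Li et al. (2026) replace ADMM with two formulas that truncate the full-rank solution. Both perform well on standard benchmarks, but neither comes with a guarantee. This raises a question:

*How close can a closed form, or any efficient method, come to the best low-rank EDLAE model?*

We answer it for the worst-case training loss at every fixed rank $k$. When the dropout probability may be inverse polynomial, an estimator of rank $k$ must lose a factor nearly linear in the number of items, unless P = NP. One extra dimension reduces the best factor to a logarithm, and a second reduces it to a constant.

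The difficulty lies in the null space of the data. A single linear dependency that involves all items lets a rank-one model reconstruct each item from the others. The regularizer then asks for a dependency whose coefficients all stay away from zero, and such a dependency is hard to find. Extra dimensions help because several random dependencies are rarely small on the same item.

## 2 Background and overview

**Low-rank EDLAE.** Let $X\in\{0,1\}^{m\times n}$ record the interactions of $m$ users with $n$ items, with no zero column. For a rational dropout probability $p\in(0,1)$, put $\beta=p/(1-p)$. Let $\Lambda$ be the diagonal matrix with $\Lambda_{ii}=\beta(X^TX)_{ii}$. Write $L^\circ$ for $L$ with its diagonal set to zero. The objective of Steck (2020) is
$$
F(L)=\|X-XL^\circ\|_F^2+\|\Lambda^{1/2}L^\circ\|_F^2,\qquad \mathrm{OPT}_k=\inf_{\operatorname{rank}L\le k}F(L).
$$

The diagonal of $L$ does not affect the scores of unseen items. Thus $F$ also evaluates estimators that relax the zero diagonal, as those of Li et al. do. Their summary table states a stricter problem, in which the low-rank matrix itself has zero diagonal. Our benchmark is always $\mathrm{OPT}_k$, and we make no claim about that stricter optimum.

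**Closed forms.** Let $H=X^TX+\Lambda$. The full-rank optimum $W^*$ has columns $e_j-H^{-1}e_j/(H^{-1})_{jj}$. Both estimators of Li et al. have the form $\widehat W=W^*P$, with $P$ an orthogonal projector.

*LR-EDLAE-1* projects onto the leading right singular vectors of $H^{1/2}W^*$.

*LR-EDLAE-2* projects onto the leading right singular vectors of $W^*$.

**Our main results.** The first theorem limits every efficient estimator.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. There is $c_k>0$ such that the following problems are NP-hard. The input is a binary $X$ with $m\le n^{O(1)}$, a dropout probability $n^{-O(1)}\le p\le 1/2$, and a number $\tau>0$.*

*(a) Distinguish $\mathrm{OPT}_k\le\tau$ from $\mathrm{OPT}_k>n^{1-\varepsilon}\tau$.*

*(b) Distinguish $\mathrm{OPT}_k\le\tau$ from $\mathrm{OPT}_{k+1}>(c_k\log n)\,\tau$.*

An estimator that met either factor at the corresponding rank would solve that problem, because $F$ is easy to evaluate. No such polynomial-time estimator exists unless P = NP, or NP = RP if it is randomized.

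The second theorem matches these bounds. We count arithmetic operations and Gaussian samples at unit cost, and put
$$
Q=\Big\lceil\frac{nm}{p(1-p)}\Big\rceil,\qquad h=\min\{n,p^{-1/2}\},\qquad \phi_0=h,\quad\phi_1=\log 2h,\quad\phi_2=1 .
$$

**Theorem 2.** *Given a binary $X$, $p\in(0,1)$, $1\le k\le n$ and $\ell\in\{0,1,2\}$, a randomized algorithm runs in time $Q^{O(k)}$ and returns $L$ of rank at most $k+\ell$. With probability at least $0.7$,*
$$
F(L)\le O(k^4)\,\phi_\ell\cdot\mathrm{OPT}_k .
$$

For fixed $k$ and inverse-polynomial $p$, the two theorems give the following factors.

| Output rank | NP-hard | Achievable |
|---|---|---|
| $k$ | $n^{1-\varepsilon}$ | $O(n)$ |
| $k+1$ | $c_k\log n$ | $O(\log n)$ |
| $k+2$ | no bound claimed | $O(1)$ |

All proofs are in Appendix B.

## 3 Lower bounds from the null space

**What truncation misses.** Suppose $X\xi=0$ and $\xi$ has no zero entry. Let $1/\xi$ be its entrywise reciprocal. The rank-one matrix $L=-\xi(1/\xi)^T$ satisfies $I-L^\circ=\xi(1/\xi)^T$, so its reconstruction error is zero. The closed forms can miss this solution even on a simple dataset.

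**Proposition 1.** *Fix $n\ge3$. For $1\le i<n$, let user $i$ interact with items $i$ and $i+1$. Then $\mathrm{OPT}_1\le2\beta n^2$. For both closed forms, every rank $1\le r<n$ and any tie-breaking, $\liminf_{p\to0}F(\widehat W)>0$.*

**A null-space problem.** For an integer matrix $C$ with $N$ columns, define
$$
\nu_r(C)=\inf\{\|Y\|_F^2:\ Y\in\mathbb R^{N\times N},\ CY=0,\ Y_{jj}=1\text{ for all }j,\ \operatorname{rank}Y\le r\},
$$
with $\inf\emptyset=\infty$. In particular, $\nu_1(C)$ is the infimum of $\|\xi\|^2\sum_j\xi_j^{-2}$ over null vectors $\xi$ without zero entries.

We call a family of such matrices *stable* if their entries and numbers of rows are bounded by $N^{O(1)}$, and
$$
\operatorname{dist}(\xi,\ker C)\le N^{O(1)}\|C\xi\|\quad\text{for all }\xi .
$$

We reduce from 3CNF-5 formulas, in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas (YES) from formulas in which every assignment violates at least a $\gamma_0$ fraction of the clauses (NO). This is Proposition 2.1.2 of Feige (1998). Let $d$ be the number of variables plus twice the number of clauses. We may assume that $d$ is large.

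**Lemma 1.** *There are absolute constants $K,c>0$ and two constructions of a stable matrix $C$ from such a formula. In both, $\nu_1(C)\le KN^2$ in the YES case.*

*(a) For any positive multiple $M$ of $4$, the first takes time $(dM)^{O(1)}$. It has entries in $[-2,2]$ and $M\le N\le4dM$. In the NO case, $\nu_1(C)\ge M^3/4$.*

*(b) The second takes time $d^{O(1)}$ and has $N\ge d$. In the NO case, $\nu_2(C)\ge cN^2\log N$.*

In both constructions, the coordinates of a null vector are the values of a fine grid of linear forms. The forms stay away from zero on Boolean assignments. A null space of dimension one or two that is far from Boolean is nearly annihilated by some of them. The sum of inverse squares then behaves like $\int dt/t^2$ in dimension one and like $\int t\,dt/t^2$ in dimension two. These integrals produce the polynomial and logarithmic gaps.

**From null spaces to binary data.** The next lemma transfers both gaps to EDLAE at any fixed rank.

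**Lemma 2.** *Fix $k$. Let $C$ be stable, with $N$ large and entries bounded in absolute value by an integer $b\le N^{O(1)}$. In polynomial time one can construct a binary $X$ with $n=2kbN$ items, an inverse-polynomial $p$, and a number $\tau_0>0$ such that:*

*(i) $\mathrm{OPT}_k\le2\big(\nu_1(C)/N^2+k\big)\tau_0$.*

*(ii) For $\ell\in\{0,1\}$ and $1\le\Gamma\le N$, if $\mathrm{OPT}_{k+\ell}<\Gamma\tau_0$ then $\nu_{1+\ell}(C)\le25\Gamma N^2$.*

Signed copies of the coordinates turn integer equations into binary users. We then add $k-1$ groups of popular, identical items. Any good model must spend one dimension on each group, which leaves $1+\ell$ dimensions for the null space.

## 4 Low-rank estimators that match the lower bounds

**Fitting a given subspace.** Define the positive semidefinite forms
$$
q_i(x)=\|Xx\|^2+\sum_{j\ne i}\Lambda_{jj}x_j^2\ \le\ \|x\|_H^2:=x^THx .
$$
For a subspace $U\subseteq\mathbb R^n$, let
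$$
\operatorname{cost}_i(U)=\min\{q_i(x)/x_i^2:\ x\in U+\mathbb Re_i,\ x_i\neq0\}.
$$
Column $i$ of $I-L^\circ$ is $(1+L_{ii})e_i-Le_i$. Hence the best $L$ with columns in $U$ has loss $\sum_i\operatorname{cost}_i(U)$, and $n$ least-squares problems find it. It remains to choose $U$.

**A short list of approximate encoders.** The full-rank solution is still useful for this choice. We select a few of its columns and guess their missing diagonal entries.

**Lemma 3.** *In time $Q^{O(k)}$ one can list matrices with $n$ rows and at most $k$ columns, such that one of them, $B$, has the following property. There are a matrix $\Delta$, numbers $s_i>0$ and $\alpha_i$, and vectors $t_i$ with*
$$
\|H^{1/2}\Delta\|_F^2\le4k,\qquad\sum_is_i^2\le8\,\mathrm{OPT}_k,\qquad\|t_i\|^2\le ks_i^2 .
$$
*For every $i$, the vector $x=\alpha_ie_i-(B+\Delta)t_i$ satisfies $|x_i|\ge1/2$ and $q_i(x)\le4s_i^2$.*

The correction $\Delta$ is unknown. It is small in the $H$-norm, but it may be what keeps $x_i$ away from zero. We replace it by Gaussian noise with an optimized covariance.

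**The algorithm.** For each $B$ in the list, do the following.

1. With $R_i(\alpha,t)=q_i(\alpha e_i-Bt)+\|t\|^2$, compute the generalized eigenvalues
$$
a_i=\max_{R_i(\alpha,t)=1}(\alpha e_i-Bt)_i^2,\qquad a_i'=\max_{R_i(\alpha,t)=1}\|t\|^2 .
$$
2. Minimize the convex function $\Psi_B(\Sigma)=\sum_i(a_i+a_i'\Sigma_{ii})^{-1}$ to within a factor of two, over $\Sigma\succeq0$ with $\operatorname{tr}(H\Sigma)\le1$.
3. Draw a matrix $G$ of the shape of $B$ and vectors $g^1,\dots,g^\ell$, with all columns independent $\mathcal N(0,\Sigma)$.
4. Fit the best $L$ with columns in the span of $B+G,g^1,\dots,g^\ell$.

Return the candidate of least loss.

In the analysis, item $i$ is expensive only when $\ell+1$ independent Gaussian variables are all close to zero. Its cost is inflated by a factor $T$ with probability $O(T^{-(\ell+1)/2})$. This tail first becomes integrable at $\ell=2$.

## 5 Conclusion and Discussion

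At fixed rank, the worst-case factor of the two closed forms is not bounded by any function of $n$ (Proposition 1). It can be reduced to $O(n)$ (Theorem 2), but not to $n^{1-\varepsilon}$ unless NP = RP (Theorem 1). Under the same assumption, two extra dimensions are necessary and sufficient for a constant factor when $p$ is inverse polynomial.

These results concern the worst-case training loss under weak regularization. They are consistent with the good ranking accuracy that Li et al. report. Our algorithm is exponential in $k$ and serves to show that the lower bounds are tight. We leave open the exact exponent of $1/p$ at rank $k$ and the best constant at rank $k+2$.

## References

- D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. MFCS, 2025.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
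- S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.
- R. Guo, X. Li, H. Zhou, Y. Zhou and R. Jin. Generalizing linear autoencoder recommenders with decoupled expected quadratic loss. arXiv:2603.07402, 2026.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. COLT, 2014.
- R. Jin et al. Towards a better understanding of linear models for recommendation. KDD, 2021.
- D. Li, Z. Liu, R. Jin, H. Zhou, Z. Liu, J. Gao and B. Ren. On the regularization landscape for the linear recommendation models. arXiv:2609.11876, 2026.
- Z.-Q. Luo, N. Sidiropoulos, P. Tseng and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.*, 2007.
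- C. Musco, C. Musco and D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. ITCS, 2021.
- A. M.-C. So, Y. Ye and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 2008.
- H. Steck. Embarrassingly shallow autoencoders for sparse data. WWW, 2019.
- H. Steck. Autoencoders that don't overfit towards the identity. NeurIPS, 2020.
- L. Tunçel, S. Vavasis and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678, 2022.

## Appendix A Related Work

Steck (2020) introduced the low-rank objective and its ADMM solver. Li et al. (2026) obtained their estimators by adapting the reduced-rank formula of Jin et al. (2021). Guo et al. (2026) extended the full-rank closed form to a larger family of dropout losses.

The closest complexity results concern diagonal plus low-rank matrices. Tunçel et al. (2022) prove NP-hardness of such decompositions, including approximate versions, when the rank is part of the input. They solve the exact problem in polynomial time at fixed rank. Musco et al. (2021) give a fixed-parameter relative-error algorithm in the unweighted Frobenius norm. Theorem 1 shows that the data-dependent norm in EDLAE makes even rank one hard to approximate.

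Hardness at small rank is known for matrix completion and weighted approximation (Gillis and Glineur, 2011; Hardt et al., 2014; Chawin and Haviv, 2025). Those reductions use the pattern of weights or missing entries to encode the instance. Here only the diagonal is removed.

Several of our tools come from earlier work. Luo et al. (2007) analyze Gaussian rounding for quadratic forms that must stay away from zero, and find different relaxation gaps over the real and complex fields. So et al. (2008) study how such rounding improves with rank. Inverse Gaussian moments also explain oversampling by two in randomized SVD (Halko et al., 2011). Lemma 3 uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

## Appendix B Proofs

### B.1 Proof of Proposition 1

The null space of $X$ is spanned by $v$ with $v_i=(-1)^i$. The matrix $L=-vv^T$ has zero reconstruction error and penalty at most $2\beta n^2$.

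As $p\to0$, the matrix $\beta H^{-1}$ tends to a positive multiple of $vv^T$. Hence $W^*\to I-vv^T$ and $W^{*T}HW^*\to X^TX$.

Suppose $F(\widehat W)\to0$ along a sequence of values $p\to0$. Pass to a subsequence on which the projectors converge to a rank-$r$ projector $P$. The limit $W=(I-vv^T)P$ satisfies $X(I-W^\circ)=0$. Since $I-W^\circ$ has unit diagonal, this forces $W^\circ=-(vv^T)^\circ$.

For LR-EDLAE-1, the smallest eigenvalue of $X^TX$ is simple with eigenvector $v$, so $Pv=0$ and $W=P$. An orthogonal projector has no off-diagonal entry $\pm1$, a contradiction.

For LR-EDLAE-2, the largest singular value $n-1$ of $I-vv^T$ is simple, so $Pv=v$ and $W=P-vv^T$. Then $P$ is diagonal. Together with $Pv=v$ this gives $P=I$, contradicting $r<n$. ∎

### B.2 Proof of Lemma 1

**A linear system for the formula.** Encode truth values as $\pm1$. For each clause, with literals $y_1,y_2,y_3$, introduce two private slack variables $z,z'$ and the equation
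$$
y_1+y_2+y_3+z+z'=x_0. \tag{1}
$$
Call the original and slack variables $x_1,\dots,x_d$. In the YES case, (1) has a solution with $x_0=1$ and all $x_i=\pm1$.

Call a real number *far* if its absolute value is at most $3/4$ or at least $4/3$. With $\gamma=\gamma_0/15$, we claim that

$(*)$ in the NO case, every solution with $x_0=1$ has at least $\gamma d$ far coordinates.

To see this, round each variable to a nearest point of $\{\pm1\}$. If an equation has no far variable, its rounded left side is an odd integer within $5/3$ of $1$. It therefore equals $1$, and the clause is satisfied. There are at least $d/3$ clauses, and each variable occurs in at most five equations. This proves $(*)$.

**Part (a).** Let $\theta$ range over the multiples of $1/M$ in $[-3/4,3/4]$. For each $i\in[d]$, add the coordinates
$$
f_{i,\theta}=x_i-\theta x_0,\qquad g_{i,\theta}=x_0-\theta x_i .
$$
We impose the first family through the equations
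$$
f_{i,\theta-1/M}-2f_{i,\theta}+f_{i,\theta+1/M}=0,\qquad f_{i,0}=x_i,\qquad2f_{i,1/2}=2x_i-x_0,
$$
and the second family symmetrically. Let $C$ consist of these equations and (1). Then $N=1+3d+3dM\le4dM$.

For stability, take any $\xi$. Adjust one slack variable per clause so that (1) holds, and recompute all added coordinates. Along each family, the changes have second differences at most $\|C\xi\|$, and they are $O(\|C\xi\|)$ at $\theta=0$ and $\theta=1/2$. So every change is $O(M^2\|C\xi\|)$.

In the YES case, a Boolean solution gives a null vector whose entries have absolute values in $[1/4,7/4]$. Thus $\nu_1\le49N^2$.

In the NO case, let $\xi$ be a null vector without zero entries, scaled so that $x_0=1$. By $(*)$, some $x_i$ is far. Suppose $|x_i|\le3/4$. Then some $|f_{i,\theta}|\le1/(2M)$, while at least $M$ of the numbers $|f_{i,\theta}|$ are at least $1/4$. Hence
$$
\|\xi\|^2\sum_j\xi_j^{-2}\ge\frac M{16}\cdot4M^2=\frac{M^3}4 .
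$$
If $|x_i|\ge4/3$, rescale so that $x_i=1$ and apply the same argument to $g_{i,\theta}$.

**Part (b).** Put $M=d$, $\delta=1/25$, $\kappa=\delta/96$ and $\mathcal Y=\{1\}\times\{\pm1\}^3$. Define
$$
\mathcal A=\{a\in M^{-1}\mathbb Z^4:\ \|a\|\le2,\ |\langle a,y\rangle|\ge\kappa\text{ for all }y\in\mathcal Y\}.
$$
For a *window* $w=(i_1,i_2,i_3)\in[d]^3$, write $x_w=(x_0,x_{i_1},x_{i_2},x_{i_3})$. For every window $w$ and every $a\in\mathcal A$, add a coordinate $f_{w,a}$ with the equation $Mf_{w,a}=\langle Ma,x_w\rangle$. Let $C$ consist of these equations and (1).

The entries of $C$ are at most $6M$ in absolute value, and $N=O(d^3M^4)$. Adjusting the slack variables and recomputing each $f_{w,a}$ proves stability. In the YES case, a Boolean solution gives absolute values in $[\kappa,4]$, so $\nu_1\le16N^2/\kappa^2$.

In the NO case, let $Y$ be feasible for $\nu_2$, with column space $U$. Let $u_j$ be the rows of a matrix whose columns form an orthonormal basis of $U$. Since $Y_{jj}=1$, every $u_j$ is nonzero, and column $j$ of $Y$ has norm at least $1/\|u_j\|$. Thus
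$$
\|Y\|_F^2\ge\sum_j\|u_j\|^{-2},\qquad\sum_j\|u_j\|^2\le2. \tag{2}
$$
Let $T_w$ be the matrix with rows $u_0,u_{i_1},u_{i_2},u_{i_3}$. Then $u_{w,a}=T_w^Ta$. Call $w$ *bad* if every $y\in\mathcal Y$ is at distance at least $\delta$ from the range of $T_w$.

*Step 1: a constant fraction of the windows are bad.* On the coordinates $1,\dots,d$, the vectors of $U$ with $x_0=1$ have the form $x+tv$ with $t\in\mathbb R$, where $v$ may be zero. Let $I$ index the $\lceil\gamma d/2\rceil$ largest values of $|v_i|$, and choose $i_1\in I$. Define $t_\pm$ by $x_{i_1}+t_\pm v_{i_1}=\pm1$, or put $t_\pm=0$ if $v_{i_1}=0$.

Choose $i_2,i_3\notin I$ such that $(x+t_+v)_{i_2}$ and $(x+t_-v)_{i_3}$ are far. By $(*)$, there are at least $\gamma d/4$ choices for each. This gives at least $\gamma^3d^3/32$ windows.

For such a window, no point $x+tv$ has all three coordinates within $1/10$ of $\{\pm1\}$. Indeed, suppose coordinate $i_1$ is within $1/10$ of $+1$. Since $|v_{i_2}|\le|v_{i_1}|$, coordinate $i_2$ is within $1/10$ of the far number $(x+t_+v)_{i_2}$. Far numbers are at distance at least $1/4$ from $\{\pm1\}$, so coordinate $i_2$ fails. The case of $-1$ uses $i_3$.

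If some $z$ in the range of $T_w$ were within $\delta$ of $\mathcal Y$, then $z/z_0$ would give such a point, because $2\delta/(1-\delta)<1/10$. So these windows are bad.

*Step 2: each bad window contributes a logarithm.* Let $g$ be a standard Gaussian vector in the orthogonal complement of the range of $T_w$. Each of the eight events $|\langle g,y\rangle|<\delta/16$ has probability at most $1/16$. Also $\Pr(\|g\|>3)\le4/9$.

Choose $g$ avoiding all nine events, and put $a^*=g/3$. Then $T_w^Ta^*=0$, $\|a^*\|\le1$, and $|\langle a^*,y\rangle|\ge2\kappa$ on $\mathcal Y$. Every grid point within $\kappa/2$ of $a^*$ therefore belongs to $\mathcal A$.

Let $P$ project onto a plane containing the range of $T_w$, and let $e$ be a leading left singular vector of $T_w$. For $\|z\|\le\kappa/4$, the grid point $a$ nearest to $a^*+z$ is within $1/M$ of it, so $a\in\mathcal A$ for large $M$. It satisfies
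$$
\|T_w\|\,\big(|\langle e,z\rangle|-1/M\big)\le\|T_w^Ta\|\le\|T_w\|\,\big(\|Pz\|+1/M\big).
$$
Each grid cell has volume $M^{-4}$. Integrating over $z$ gives $\sum_a\|u_{w,a}\|^2=\Omega(M^4\|T_w\|^2)$ and
$$
\sum_a\|u_{w,a}\|^{-2}\ge\frac{M^4}{\|T_w\|^2}\int_{\|z\|\le\kappa/4}\frac{dz}{(\|Pz\|+1/M)^2}=\Omega\Big(\frac{M^4\log M}{\|T_w\|^2}\Big).
$$
The last estimate uses polar coordinates in the plane.

*Step 3: summing over windows.* By (2) and the Cauchy–Schwarz inequality,
$$
2\|Y\|_F^2\ge\Bigg(\sum_{w\text{ bad}}\Big(\sum_a\|u_{w,a}\|^2\Big)^{1/2}\Big(\sum_a\|u_{w,a}\|^{-2}\Big)^{1/2}\Bigg)^2=\Omega(d^6M^8\log M).
$$
The right side is $\Omega(N^2\log N)$. ∎

### B.3 Proof of Lemma 2

**Construction.** Let $C$ have $R$ rows, and put $n_0=2bN$. The *main* items are the triples $(j,\pm,c)$ with $j\in[N]$ and $c\in[b]$. We add $k-1$ *groups* of $n_0$ items each. There are three kinds of users.

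- For each row $\rho$ of $C$, one *equation user* takes the items $(j,\operatorname{sign}C_{\rho j},c)$ with $c\le|C_{\rho j}|$.
- For each $j,c,c'$, there are $R$ *pair users* who take $(j,+,c)$ and $(j,-,c')$.
- For each group, $bRn_0^2$ users take exactly the items of that group.

Put $\lambda=\beta bR$ and $\tau_0=\lambda n_0^2$. Then $\Lambda_{ii}\in[\lambda,2\lambda]$ on the main items, and $\Lambda_{ii}=\tau_0$ on the groups. We take $\beta=N^{-c'}$ for a sufficiently large integer constant $c'$.

**Part (i).** Let $\xi\in\ker C$ have no zero entry. Define $\tilde\xi_{(j,\pm,c)}=\pm\xi_j$, which is a null vector of the main block of $X$.

Let $L$ be block diagonal, with main block $-\tilde\xi(1/\tilde\xi)^T$ and with $\mathbf 1\mathbf 1^T/(n_0-1)$ on each group. It has rank $k$ and zero reconstruction error. The main block has penalty at most $2\lambda(2b)^2\|\xi\|^2\sum_j\xi_j^{-2}$, and each group has penalty at most $2\tau_0$. Taking the infimum over $\xi$ proves (i).

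**Part (ii).** Suppose $\operatorname{rank}L\le k+\ell$ and $F(L)<\Gamma\tau_0$. Put $Z=I-L^\circ$ and $\eta=(\lambda n_0^3)^{1/2}$. Then
$$
\|XZ\|_F\le\eta,\qquad\|L^\circ\|_F^2\le\Gamma n_0^2 .
$$
Call a quantity *negligible* if its norm is at most $N^{O(1)}\eta$, with an exponent independent of $c'$. Choosing $c'$ large makes every negligible quantity below at most $1/4$.

*Extracting a matrix.* For $c,c'\in[b]$, consider the submatrix of $L$ with rows $(j,+,c)$ and columns $(j,-,c')$, $j\in[N]$. These $b^2$ submatrices are disjoint and avoid the diagonal. So one of them, $Y_0$, has $\|Y_0\|_F^2\le4\Gamma N^2$.

The pair users show that in every column of $Z$, opposite copies of a coordinate sum to at most $\eta$ in absolute value. Copies of equal sign therefore differ by at most $2\eta$. Since $Z$ has unit diagonal, each diagonal entry of $Y_0$ is within $\eta$ of $1$. The equation users then show that $CY_0$ is negligible.

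*Each group uses one dimension.* Every group contains an item $j$ with $|1+L_{jj}|\ge1/2$. Otherwise the diagonal block $L'$ of that group has all diagonal entries in $(-3/2,-1/2)$. The inequality $(\operatorname{tr}L')^2\le\operatorname{rank}(L')\|L'\|_F^2$ would give
$$
\|(L')^\circ\|_F^2\ge\frac{n_0^2}{4(k+1)}-\frac{9n_0}4>n_0,
$$
and hence $F(L)>n_0\tau_0\ge\Gamma\tau_0$, a contradiction.

Choose one such item in each group. Border $Y_0$ by the columns of $L$ for these items, and by one row per group, equal to the sum of that group's rows of $L$. We obtain
$$
\begin{pmatrix}Y_0&B\\E&D\end{pmatrix},
$$
which has rank at most $k+\ell$.

The sum of a column of $Z$ over a group is an entry of $XZ$. Since $L=\operatorname{diag}(1+L_{jj})-Z$, the block $E$ is negligible. Likewise, $D$ differs negligibly from a diagonal matrix with entries of absolute value at least $1/2$, so $\|D^{-1}\|\le4$. Finally, $\|B\|_F\le\|L^\circ\|_F\le n_0^{3/2}$.

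The Schur complement $Y_1=Y_0-BD^{-1}E$ therefore has rank at most $1+\ell$ and differs negligibly from $Y_0$. For $k=1$ we take $Y_1=Y_0$.

*Restoring feasibility.* Project the columns of $Y_1$ onto $\ker C$. By stability, the result $Y_2$ still differs negligibly from $Y_0$, so its diagonal entries are at least $1/2$. Dividing each column by its diagonal entry gives a feasible matrix for $\nu_{1+\ell}$. Its Frobenius norm is at most $2(2\sqrt\Gamma N+1/4)\le5\sqrt\Gamma N$. ∎

### B.4 Proof of Theorem 1

Apply Lemma 2 to the matrices of Lemma 1, and put $\tau=2(K+k)\tau_0$. In the YES case, $\mathrm{OPT}_k\le\tau$.

For (a), choose an integer $s\ge3$ with $(s-2)/(s+1)>1-\varepsilon$. Take $b=2$, $M=4d^s$ and $\Gamma=M/(2000d^2)$. In the NO case, $25\Gamma N^2\le M^3/5<\nu_1(C)$, so $\mathrm{OPT}_k\ge\Gamma\tau_0$. The gap is $\Omega_k(d^{s-2})$, while $n\le64kd^{s+1}$. It exceeds $n^{1-\varepsilon}$ for large $d$.

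For (b), take $\Gamma=(c/26)\log N$. In the NO case, $25\Gamma N^2<\nu_2(C)$, so $\mathrm{OPT}_{k+1}\ge\Gamma\tau_0$. Since $n\le N^{O(1)}$, the gap is $\Omega_k(\log n)$. ∎

### B.5 Proof of Lemma 3

The eigenvalues of $H$ and of $\Lambda$ lie in $[1/Q,Q]$. Moreover,
$$
q_i(x)\ge\frac1{4Q}\quad\text{whenever }x_i=1. \tag{3}
$$
Indeed, write $x=e_i-w$. If $\|Xw\|\le1/2$, then $\|Xx\|\ge1/2$. Otherwise $\beta\|w\|^2\ge\beta/(4nm)\ge1/(4Q)$.

Take $L$ of rank at most $k$ with $F(L)\le2\,\mathrm{OPT}_k$. Let $x^i$ be column $i$ of $I-L^\circ$, and put $\alpha_i=1+L_{ii}$, so that $Le_i=\alpha_ie_i-x^i$. Replacing a column of $L$ by zero whenever this lowers the loss, we may assume $q_i(x^i)\le Q$.

Let $s_i$ be the power of two with $q_i(x^i)\le s_i^2<4q_i(x^i)$. Then $\sum_is_i^2\le8\,\mathrm{OPT}_k$. For all $i$ and $j$ we also have
$$
\frac1{2\sqrt Q}\le s_i\le2\sqrt Q,\qquad\frac{|x^i_j|}{s_i}\le2\sqrt Q,\qquad\frac{\|x^i\|_H}{s_i}\le3Q. \tag{4}
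$$

Among the vectors $Le_i/s_i$, choose a basis of maximum volume, indexed by $S$. By Cramer's rule,
$$
\frac{Le_i}{s_i}=\sum_{j\in S}c_{ij}\frac{Le_j}{s_j},\qquad|c_{ij}|\le1. \tag{5}
$$

**Bounding the diagonal entries.** Put $A=200k^2Q^3$. Call $j\in S$ *capped* if $|\alpha_j|>A$. Set $\alpha_j'=A$ for capped $j$, and $\alpha_j'=\alpha_j$ otherwise. Let $V$ have the columns $(\alpha_j'e_j-x^j)/s_j$ for $j\in S$. We verify the conditions of the lemma with $V$ in place of $B+\Delta$.

For $i\in S$, let $t_i$ have entry $s_i$ in position $i$ and zeros elsewhere. Then $\alpha_i'e_i-Vt_i=x^i$, so the conditions hold with the scalar $\alpha_i'$.

For $i\notin S$, coordinate $j$ of (5) and the bounds (4) give $|c_{ij}\alpha_j|\le4(k+1)Q$. Put $c_{ij}'=c_{ij}\alpha_j/A$ for capped $j$, and $c_{ij}'=c_{ij}$ otherwise. For capped $j$, both $|c_{ij}|$ and $|c'_{ij}|$ are at most $8kQ/A\le1$.

Let $t_i=s_i(c_{ij}')_{j\in S}$, so that $\|t_i\|^2\le ks_i^2$. Then
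$$
\alpha_ie_i-Vt_i=x^i+s_i\sum_{j\in S}(c_{ij}'-c_{ij})\frac{x^j}{s_j}.
$$
By (4), the last term has $H$-norm at most $48k^2Q^2s_i/A\le s_i/(4Q)$. It changes coordinate $i$ by at most $1/2$, and it changes $\sqrt{q_i}$ by at most $s_i$. The conditions follow.

**The list.** Let $\hat x^j=e_j-W^*e_j$, which minimizes $q_j$ subject to $x_j=1$. The difference $x^j-\hat x^j$ vanishes at coordinate $j$, so optimality gives
$$
\|x^j-\hat x^j\|_H^2=q_j(x^j)-q_j(\hat x^j)\le s_j^2 .
$$
Round $\alpha_j'$ to a nearest multiple $\tilde\alpha_j$ of $1/(2Q)$. By (4), $\|(\alpha_j'-\tilde\alpha_j)e_j\|_H\le s_j$.

Let $B$ have the columns $(\tilde\alpha_je_j-\hat x^j)/s_j$ for $j\in S$, and put $\Delta=V-B$. Every column of $\Delta$ has $H$-norm at most $2$, so $\|H^{1/2}\Delta\|_F^2\le4k$. The matrix $B$ is determined by $S$ and the numbers $\tilde\alpha_j,s_j$ for $j\in S$. There are $Q^{O(k)}$ choices, and we list them all. ∎

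### B.6 Proof of Theorem 2

**Running time.** Each $R_i$ is positive definite. We have $1/m\le a_i\le4Q$, using (3), and $0\le a_i'\le1$. Feasible matrices satisfy $\Sigma_{ii}\le1/\Lambda_{ii}\le Q$. Hence $\Psi_B\ge1/(5Q)$, and its Lipschitz constant is polynomial in $Q$. Standard convex optimization performs step 2 in time $Q^{O(1)}$, so the total time is $Q^{O(k)}$.

**The relaxation.** Take $B$ and $\Delta$ from Lemma 3. The matrix $\Sigma^*=\Delta\Delta^T/(4k)$ is feasible. For $z=\alpha_ie_i-Bt_i$, the lemma gives
$$
\sqrt{q_i(z)}\le2s_i+2ks_i,\qquad|z_i|+\|\Delta^Te_i\|\,\|t_i\|\ge\tfrac12 .
$$
Therefore $R_i(\alpha_i,t_i)\le17k^2s_i^2$, and
$$
(a_i+a_i'\Sigma^*_{ii})\,R_i(\alpha_i,t_i)\ge z_i^2+\Sigma^*_{ii}\|t_i\|^2\ge\frac1{32k}.
$$
So the computed $\Sigma$ satisfies $\Psi_B(\Sigma)=O(k^3)\,\mathrm{OPT}_k$.

**The cost of one item.** Let $U$ be the sampled subspace, and put $J=\|H^{1/2}[G,g^1,\dots,g^\ell]\|_F^2$. Then $\mathbb EJ\le k+2$.

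Fix $i$. Choose $(\alpha,t)$ with $R_i(\alpha,t)=1$ that attains $a_i$ if $a_i\ge a_i'\Sigma_{ii}$, and that attains $a_i'$ otherwise. Put
$$
\mu=(\alpha e_i-Bt)_i,\qquad\sigma=\|t\|\sqrt{\Sigma_{ii}},\qquad\rho_i^2=\mu^2+\sigma^2,\qquad\omega=\sigma/\rho_i .
$$
Then $\rho_i^2\ge(a_i+a_i'\Sigma_{ii})/2$, so $\sum_i\rho_i^{-2}\le2\Psi_B(\Sigma)$.

Consider
$$
x=\alpha e_i-(B+G)t+\|t\|\sum_{j=1}^{\ell}\pm g^j\ \in\ U+\mathbb Re_i,
$$
with the signs chosen to maximize $|x_i|$. Since $\|t\|\le1$, the triangle and Cauchy–Schwarz inequalities give $q_i(x)\le4(1+J)$. Also, $|x_i|$ is distributed as
$$
|\mu+\sigma\zeta_0|+\sigma|\zeta_1|+\dots+\sigma|\zeta_\ell|,
$$
where the $\zeta_j$ are independent standard Gaussians.

Let $V_i=\rho_i^2/x_i^2$. If $\omega=0$, then $V_i=1$. Otherwise, there is an absolute constant $C_0\ge1$ such that
$$
\Pr(V_i\ge T)\le C_0\,\omega\,T^{-(\ell+1)/2}\qquad(T\ge16). \tag{6}
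$$
To see this, note that each of the $\ell+1$ independent summands must be at most $\rho_i/\sqrt T$. Each such event has probability at most $1/(\omega\sqrt T)$, which proves (6) for $\omega\ge1/2$.

If $\omega<1/2$, then $|\mu|\ge3\rho_i/4$. The density bound for the first summand then gains a factor $e^{-1/(8\omega^2)}$. Since $\omega^{-4}e^{-1/(8\omega^2)}$ is bounded, (6) follows in this case too.

The vector $e_i$ is also available. Its cost is $q_i(e_i)=\Lambda_{ii}/\beta\le1/(p\sigma^2)$, because $\sigma^2\le\Sigma_{ii}\le1/\Lambda_{ii}$. Reading $1/0$ as $\infty$, we obtain
$$
\operatorname{cost}_i(U)\le4(1+J)\,\rho_i^{-2}\min\{V_i,\ 1/(p\omega^2)\}. \tag{7}
$$

**Summing over items.** By (6) and a union bound, with probability at least $0.9$ every $V_i$ is at most $(10C_0n)^2$. On this event, the minimum in (7) is at most $\bar V_i=\min\{V_i,(10C_0h/\omega)^2\}$.

If $\omega=0$, then $\bar V_i=1$. Otherwise (6) gives
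$$
\mathbb E\bar V_i\le16+C_0\,\omega\int_1^{(10C_0h/\omega)^2}T^{-(\ell+1)/2}\,dT=O(\phi_\ell),
$$
where the case $\ell=1$ uses $\omega\log(1/\omega)\le1$.

Apply Markov's inequality to $J$ and to $\sum_i\rho_i^{-2}\bar V_i$, each with failure probability $0.1$. With probability at least $0.7$,
$$
\sum_i\operatorname{cost}_i(U)=O(k)\,\phi_\ell\,\Psi_B(\Sigma)=O(k^4)\,\phi_\ell\,\mathrm{OPT}_k .
$$
The returned matrix has rank at most $k+\ell$, and its loss is no larger than this sum. ∎
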